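# Group-Strategy-Proof Facility Reallocation on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In facility reallocation, a facility on the real line serves $n$ agents over $T$ stages, and the social cost is its total distance to the agents plus the distance it travels. De Keijzer and Wojtczak showed that following the middle agent is $(1+O(1/n))$-competitive, and stated that this mechanism is group-strategy-proof. The latter statement holds for $T\le 2$, but fails whenever $T\ge3$ and $n\ge4$. We ask what group-strategy-proofness really costs.

For $n\ge4$ and an unrestricted number of stages, we show that the best deterministic competitive ratio lies between $n/2-1$ and $n/2$. It is linear in $n$ already for three stages. For probability distributions over deterministic group-strategy-proof mechanisms, again with an unrestricted number of stages, the best ratio tends to $(17+7\sqrt7)/27\approx1.316$ as $n$ grows. Both upper bounds are attained online by following the median of three agents. The lower bounds hold offline and assume neither anonymity, unanimity, nor independence between stages. We also show that the optimal deterministic group-strategy-proof ratio for classical facility location in Manhattan space is exactly $n/2-1$, for all $n\ge4$ and every dimension at least three.

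## 1 Introduction

When a facility is placed once on a line, choosing the median of the reported locations minimises the total distance to the agents. This rule is also *group-strategy-proof*: no coalition can misreport in a way that strictly benefits all its members. De Keijzer and Wojtczak [7] introduced a multi-stage version of the problem, in which the agents change location and the facility can follow them at a cost. They showed that repeating the median rule is nearly optimal there. According to [7, Theorem 4], it also remains group-strategy-proof.

Several stages, however, allow agents to exchange favours. Suppose that a mobile clinic chooses its stop along a road each day. One resident can pull the clinic away from her own location on Monday to help two neighbours, who do the same on Tuesday and Wednesday. Each of the three loses once and gains twice. The repeated median admits exactly this deal.

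This raises the question of whether a different mechanism can prevent all such deals and still be nearly optimal. A mechanism has many tools available. It may treat agents unequally, link its decisions across stages, look ahead, or overrule a unanimous report to save movement. We show that, for deterministic mechanisms on long instances, these tools improve the ratio by at most an additive $1$ over consulting three fixed agents and ignoring everyone else.

**Outline of this paper.** Throughout, $n\ge4$. In Section 3 we determine when the repeated median can be manipulated, and we show that the median of three fixed agents is group-strategy-proof and $n/2$-competitive. In Section 4 we prove a deterministic lower bound that tends to $n/2-1$ as $T$ grows.

Section 5 contains our main technical result. It concerns any group-strategy-proof mechanism that approximately respects unanimous reports, and any fixed partition of the agents into groups. In most small regions, such a mechanism holds a separate vote among the groups at each stage, and all but two of these votes depend on at most four groups.

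In Section 6 we deduce an $\Omega(n)$ deterministic lower bound for every $T\ge3$, and the exact ratio for Manhattan space. In Section 7 we deduce that sampling three agents is optimal among distributions over group-strategy-proof mechanisms, in the limit of many agents and stages.

### 1.1 Related Work

Our model is that of [7]. The individual strategy-proofness and the competitive ratios proved there for the repeated median are unaffected by our counterexample. Fotakis et al. [9] study algorithms for reallocating several facilities. The study of approximation by mechanisms without money goes back to Procaccia and Tennenholtz [11].

An agent's cost in our problem is an $\ell_1$ distance in $\mathbb R^T$, so multi-dimensional facility location is closely related. Moulin [10] characterised strategy-proof rules on the line. Border and Jordan [4] and Barberà, Gul and Stacchetti [2] obtained coordinate-wise characterisations in higher dimension. These rely on richer families of preferences and do not apply when all agents use the same $\ell_1$ norm, although the votes in Section 5 are a local and approximate form of their schemes. Sui and Boutilier [12] study group manipulation of multi-dimensional medians.

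The closest lower bounds are those of Tang, Yu and Zhao [13], who extend a Euclidean result of Bordes, Laffond and Le Breton [5]. They prove that in strictly convex spaces, deterministic unanimous group-strategy-proof mechanisms are dictatorial. They also show that the best ratio there lies between $n/2-1$ and $n/2$ for translation-invariant randomised mechanisms that are group-strategy-proof in expectation. The $\ell_1$ norm is not strictly convex, and Theorem 1 below shows that dictatorship is not forced in it. We borrow three standard steps that also appear in [13]: moving agents to the outcome, letting all agents deviate together, and Lipschitz continuity of an agent's cost in her location.

Our counterexample uses the profile of Anscombe's paradox [1]. Botan, Novaro and Endriss [6] found the same boundary between two and three manipulators in judgment aggregation with Hamming preferences. The monotone voting games that we use are the committees of Barberà, Sonnenschein and Zhou [3].

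Finally, the constant $1.316$ appears in work of Fain, Goel, Munagala and Sakshuwong [8, Lemma 4]. They prove it as a lower bound for rules on median graphs that are *required* to output the median of three agents. We use their random instance in Section 7. Our contribution there is to derive the bound from incentives alone.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a location vector $x_i=(x_i^1,\dots,x_i^T)\in\mathbb R^T$, and $x=(x_1,\dots,x_n)$ is called a *profile*. The facility starts at a given point $y^0$, which is $0$ in all our lower bounds. A *solution* is a vector $y\in\mathbb R^T$. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_t$ for the $t$th unit vector. The cost of Agent $i$ is $\|x_i-y\|$, and the social cost is

$$C(y)=\sum_{i\in N}\|x_i-y\|+\mu(y),\qquad\text{where}\quad \mu(y)=\sum_{t=1}^T|y^t-y^{t-1}|.$$

Omitting the movement cost $\mu$ gives *facility location in Manhattan space* of dimension $T$. By the triangle inequality, any two solutions satisfy

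$$\mu(y)\le\mu(\tilde y)+2\|y-\tilde y\|.\tag{1}$$

A *mechanism* $f$ maps profiles to solutions. It may depend on $n$, $T$ and $y^0$, and it is deterministic until Section 7. It is *online* if $f(x)^t$ depends only on the reports for Stages $1,\dots,t$. It is *$\rho$-competitive* if $C(f(x))\le\rho\min_yC(y)$ for every $x$.

As in [7], $f$ is *group-strategy-proof* if for every profile $x$, every nonempty $S\subseteq N$ and all reports $\tilde x_S$, some $i\in S$ satisfies $\|x_i-f(x)\|\le\|x_i-f(\tilde x_S,x_{-S})\|$. In particular, if all members of $S$ have the same location vector $b$, then

$$\|f(x)-b\|\le\|f(\tilde x_S,x_{-S})-b\|\quad\text{for all }\tilde x_S.\tag{2}$$

We write $f_S(a,b)$ for the outcome when the agents in $S$ report $a$ and all others report $b$. Let $\operatorname{err}(b)=\|f(b,\dots,b)-b\|$. By (2), this is a $1$-Lipschitz function of $b$ when $f$ is group-strategy-proof.

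A good competitive ratio limits how far two agents can pull the facility away from the rest.

**Lemma 1.** *Let $f$ be group-strategy-proof and $\rho$-competitive. Then $\operatorname{err}(b)\le\rho\mu(b)/n$ for all $b$. If all but at most two agents report $b$, and the outcome is at distance $D$ from $b$, then*

$$(n-2)D\le\rho\,(2D+\mu(b)).$$

*Proof.* For the first claim, compare the outcome on $(b,\dots,b)$ with the solution $b$. For the second, let $y$ be the outcome and relocate the exceptional agents to $y$. By (2), the outcome is still $y$. On the new profile it costs at least $(n-2)D$, whereas $b$ costs at most $2D+\mu(b)$. ∎

## 3 Median Mechanisms

The *repeated median* places the facility at the middle agent in every stage. For even $n$, it chooses between the left and right middle agent independently of the reports. Its competitive ratio is $(n+3)/(n+1)$ for odd $n$ and $(n+4)/n$ for even $n$ [7, Theorem 4].

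**Example 1.** Let $n=5$, $T=3$, and

$$x_1=(0,1,1),\quad x_2=(1,0,1),\quad x_3=(1,1,0),\quad x_4=x_5=(0,0,0).$$

The repeated median outputs $(0,0,0)$, which costs each of Agents 1, 2 and 3 an amount of $2$. If these three all report $(1,1,1)$, the output becomes $(1,1,1)$ and each of them pays $1$.

For general $n\ge4$, put $\lceil n/2\rceil-1$ of the Agents $4,\dots,n$ at $(0,0,0)$ and the others at $(1,1,1)$. The same deviation works when the left middle agent is chosen. Any stage that uses the right middle agent can be reflected, and further stages can be filled with unanimous locations. ∎

Neither the number of stages nor the size of the coalition can be reduced.

**Proposition 1.** *Under the repeated median, for any number of agents, no coalition $S$ can strictly benefit all its members if $T\le2$ or $|S|\le2$.*

*Proof.* Suppose that $S$ shifts the facility by a distance $\delta_t>0$ at Stage $t$. A shift to the right requires a member located weakly to the left of the truthful outcome, and symmetrically for a shift to the left. So some member loses exactly $\delta_t$ at this stage, and nobody gains more than $\delta_t$.

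If $T\le2$, a member who loses at the stage with the largest shift cannot gain overall. If $|S|\le2$, the total cost of $S$ does not decrease at any stage. ∎

We obtain a group-strategy-proof mechanism for all $T$ by consulting only three agents.

**Theorem 1.** *The online mechanism that sets $y^t$ to the median of $x_1^t,x_2^t,x_3^t$ is group-strategy-proof and $n/2$-competitive. For facility location in Manhattan space, its ratio is at most $n/2-1$.*

*Proof.* A coalition containing none of the three agents cannot change the outcome. If it contains exactly one of them, that agent cannot gain, by Proposition 1. Suppose that it contains two of them, $i$ and $j$. The truthful outcome lies between $x_i^t$ and $x_j^t$ at each stage, so their costs sum to $\|x_i-x_j\|$. No solution gives a smaller sum, so they cannot both gain.

Let $\tilde y$ be optimal and let $D=\|y-\tilde y\|$. At each stage, there are two agents for whom $y^t$ lies between their location and $\tilde y^t$. Therefore

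$$\sum_i\|x_i-\tilde y\|\ge2D\qquad\text{and}\qquad\sum_i\|x_i-y\|\le\sum_i\|x_i-\tilde y\|+(n-4)D.$$

Without movement costs, the ratio is thus at most $1+(n-4)/2$. With movement costs, (1) gives $C(y)\le C(\tilde y)+(n-2)D\le\frac n2C(\tilde y)$. ∎

## 4 The Problem with Many Stages

We now show that Theorem 1 is optimal up to an additive $1$. Our instance contains every possible division of the agents between the points $-1$ and $1$. The next lemma says that, whatever the solution, some $n-2$ agents agree on a better one. Let $Z=\{-1,1\}^n$.

**Lemma 2.** *There is an $\eta>0$, depending only on $n$, with the following property. For every $v\in[-1,1]^Z$ there are a pair $P\subseteq N$ and a vector $v'\in[-1,1]^Z$ such that*

$$\sum_{z\in Z}z_i\,(v'(z)-v(z))\ge\eta\quad\text{for all }i\notin P.$$

*Proof.* The quantity $\max_{P,v'}\min_{i\notin P}\sum_zz_i(v'(z)-v(z))$ is continuous in $v$. By compactness, it suffices to show that it is always positive. Suppose that it is not positive at $v$.

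By the minimax theorem, for each pair $P$ there is a probability vector $w^P$ on $N$ that vanishes on $P$ and satisfies $\sum_z(w^P\cdot z)(v'(z)-v(z))\le0$ for all $v'$. Hence $v(z)$ is the sign of $w^P\cdot z$ whenever this product is nonzero. In particular, no two of the products $w^P\cdot z$ have opposite signs. So $w=\sum_Pw^P$ has the property that $w\cdot z$ has the same strict sign as each nonzero $w^P\cdot z$.

Let $P$ consist of the indices of two largest entries of $w$. Start from $z=(-1,\dots,-1)$ and switch the coordinates in the support of $w^P$ to $1$, one at a time. The product $w^P\cdot z$ increases strictly from $-1$ to $1$. Let $z^-$ be the last vector for which it is negative and $z^+$ the first for which it is positive. These differ in at most two coordinates.

Now set both coordinates in $P$ to $1$ in $z^-$, and leave them at $-1$ in $z^+$. This does not affect the products with $w^P$, so $w\cdot z^-<0<w\cdot z^+$. But passing from $z^-$ to $z^+$ lowers the two coordinates of largest weight and raises at most two others. Thus $w\cdot z^+\le w\cdot z^-$, a contradiction. ∎

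**Theorem 2.** *Let $\rho<n/2-1$. For all sufficiently large $T$, no deterministic group-strategy-proof mechanism is $\rho$-competitive on instances with $n$ agents and $T$ stages.*

*Proof.* Suppose that $f$ is such a mechanism, and let $L=\lfloor T/2^n\rfloor$. For each $z\in Z$, create a block of $L$ consecutive stages in which Agent $i$ is located at $z_i$. In any remaining stages at the end, all agents are at $0$.

Clip the coordinates of $f(x)$ to $[-1,1]$, and let $v(z)$ be their average over block $z$. Then

$$\|x_i-f(x)\|\ge L\sum_z(1-z_iv(z)).$$

Take $P$ and $v'$ from Lemma 2. Let $b$ equal $v'(z)$ throughout block $z$, and $0$ in the remaining stages. Then $\mu(b)\le2^{n+1}$, and every $i\notin P$ satisfies

$$\|x_i-b\|=L\sum_z(1-z_iv'(z))\le\|x_i-f(x)\|-L\eta.$$

Let all agents outside $P$ report $b$. By Lemma 1, the outcome is within $\rho2^{n+1}/(n-2-2\rho)$ of $b$. This bound does not depend on $L$, so for large $L$ all these agents strictly gain. ∎

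## 5 The Local Structure of Group-Strategy-Proof Mechanisms

The proof of Theorem 2 uses exponentially many stages. To treat a fixed number of stages, we need to know how a mechanism behaves on nearby profiles. We first prove a fact about voting games, and then find such games inside the mechanism.

### 5.1 Exchanging Votes in Three Games

A *game* on a finite set $V$ is a monotone function $g:2^V\to\{0,1\}$ with $g(\emptyset)=0$ and $g(V)=1$. An element $i$ is *pivotal at* $A\subseteq V\setminus\{i\}$ if $g(A)=0$ and $g(A\cup\{i\})=1$. It is *relevant* if it is pivotal at some set.

In a triple $\{i,j,k\}$, we call $i$ *free* if it is pivotal at a set containing both or neither of $j$ and $k$. Otherwise we call it *blocked*. A free element is thus able to do the other two a common favour.

**Lemma 3.** *Let $g_1,g_2,g_3$ be games on $V$, each with at least five relevant elements. Then there are distinct $i_1,i_2,i_3$ such that, for each $s$, the element $i_s$ is free in $\{i_1,i_2,i_3\}$ for $g_s$.*

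*Proof.* Suppose not, and let $R_s$ be the set of relevant elements of $g_s$. Note that a relevant element is free in every triple that contains an irrelevant one.

*Case 1: two of the sets, say $R_1$ and $R_2$, are incomparable.* Take $i\in R_1\setminus R_2$ and $j\in R_2\setminus R_1$. In any triple $\{i,j,k\}$, the members of $R_1$ are free for $g_1$ and the members of $R_2$ are free for $g_2$. So every $k$ must be blocked in $\{i,j,k\}$ for $g_3$. It follows that $g_3$ equals $1$ on all sets containing both $i$ and $j$, and $0$ on all sets containing neither.

If $R_1\cap R_2=\emptyset$, the same conclusion holds for a second pair disjoint from $\{i,j\}$. Then $g_3(\{i,j\})$ is both $1$ and $0$, which is absurd.

Otherwise, take $k\in R_1\cap R_2$. Both $i$ and $j$ must be blocked in $\{i,j,k\}$ for $g_3$, or else $(k,j,i)$ or $(i,k,j)$ would satisfy the lemma. Hence $g_3$ also follows $j$ and $k$ whenever they agree, and likewise $i$ and $k$. So $g_3$ is the majority vote of $i,j,k$, which has only three relevant elements. This is a contradiction.

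*Case 2: the sets $R_s$ form a chain.* Then some set $W$ of five elements is relevant in all three games. For a single game $g$, give a triple in $W$ the *weight* $0$, $2$, $3$ or $6$ according to whether it has $0$, $1$, $2$ or $3$ blocked members.

Fix a triple. By Hall's theorem, for some $s\in\{1,2,3\}$ there are $s$ games in each of which at least $4-s$ of its members are blocked. Its weights in the three games therefore sum to at least $6$. Over the ten triples, the total is at least $60$. We reach a contradiction by showing that each game $g$ contributes at most $18$. We use three observations.

(a) Let $\beta_i$ be the number of sets at which $i$ is pivotal. For a member $i$ of a triple $X$, let $a_i$ count those sets that contain both or neither of the other two members. Expanding the definitions gives

$$\beta_i-2a_i=\sum_{B\subseteq V\setminus X}\ \sum_{Y\subseteq X}(-1)^{|Y|}g(B\cup Y),$$

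which is the same for all $i\in X$. So if $X$ has a blocked member, its blocked members are exactly those with the smallest $\beta_i$.

(b) At most seven triples have positive weight. To see this, order $W$ by non-increasing $\beta_i$. By (a), the last member of a triple of positive weight is blocked. Fix a set at which the $\ell$th element is pivotal. This element can be blocked only together with a pair that this set separates, and there are at most $\lfloor(\ell-1)^2/4\rfloor$ such pairs among its predecessors. For $\ell=3,4,5$ this gives $1+2+4=7$.

(c) Call two elements *twins* if exchanging them preserves $g$. This is an equivalence relation. If $i$ and $j$ are both blocked in $X=\{i,j,k\}$, then they are twins, since for all $B\subseteq V\setminus X$,

$$g(B\cup\{i\})=g(B)=g(B\cup\{j\}),\qquad g(B\cup\{i,k\})=g(B\cup X)=g(B\cup\{j,k\}).$$

We now distinguish three possibilities.

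- *Some triple $\{a,b,c\}$ has weight $6$.* Its members are twins, and $g$ depends on them only through their majority. Let $u$ be another element of $W$. In $\{a,b,u\}$, the element $u$ is free, because we may replace the votes of $a,b,c$ by their majority. The element $a$ is free too: it is pivotal at a set separating $b$ from $c$, and exchanging these two if necessary makes $b$ agree with $u$. By symmetry, all six triples with exactly two members in $\{a,b,c\}$ have weight $0$. In particular, $u$ is not a twin of $a,b,c$, so none of the other three triples has weight $6$. The total is at most $6+3\cdot3=15$.

- *No triple has weight $6$, but $W$ contains three twins.* By symmetry, their triple has weight $0$. Permuting the twins divides the other nine triples into three classes of three, with equal weights within each class. By (b), one class has weight $0$. The total is at most $6\cdot3=18$.

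- *$W$ does not contain three twins.* By (a) and (c), no triple has weight $6$, and a triple of weight $3$ consists of two twins and an element with strictly larger $\beta$. There are at most two pairs of twins, each lying in three triples. If there are two pairs, the one with the weakly larger $\beta$ lies in at most one triple of weight $3$. So at most four triples have weight $3$, and by (b) the total is at most $4\cdot3+3\cdot2=18$. ∎

### 5.2 From Mechanisms to Games

Fix $d$ with $3\le d\le T$, and let $Q=[0,1]^d\times\{0\}^{T-d}$. For $\varepsilon>0$, call $f$ *$\varepsilon$-unanimous on $Q$* if $\operatorname{err}(b)\le\varepsilon$ for all $b\in Q$. For the rest of this section, $f$ is group-strategy-proof and $\varepsilon$-unanimous on $Q$. In our applications, the latter property will follow from the competitive ratio.

The *box* of a profile is the smallest product of intervals that contains all its location vectors.

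**Lemma 4.** *For $x\in Q^n$, the outcome $f(x)$ is within $\varepsilon$ of its coordinate-wise projection $u$ onto the box of $x$.*

*Proof.* Every agent has cost $\|x_i-u\|+\|u-f(x)\|$. If all agents report $u$, then Agent $i$ has cost at most $\|x_i-u\|+\varepsilon$. They cannot all gain. ∎

A *cell* with centre $c$ and radius $r$ is a cube $K=\prod_{t\le d}[c^t-r,c^t+r]\times\{0\}^{T-d}$ contained in $Q$. We always require $r\ge20\varepsilon$.

**Definition 1.** Let $t\le d$. A set $S\subseteq N$ *wins* Stage $t$ in $K$ if

$$f(x)^t\ge\min_{i\in S}x_i^t-5\varepsilon\quad\text{for all }x\in K^n.$$

It *loses* Stage $t$ in $K$ if

$$f(x)^t\le\max_{i\notin S}x_i^t+5\varepsilon\quad\text{for all }x\in K^n.$$

Here $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. A partition of $N$ into *groups* is *settled* in $K$ if every union of groups wins or loses each Stage $t\le d$.

Supersets of winning sets win, and subsets of losing sets lose. Both properties pass to subcells. By Lemma 4, $N$ wins and $\emptyset$ loses. No set $S$ does both, as is seen by placing $S$ at $c+re_t$ and the others at $c-re_t$. A settled partition therefore defines, for each $t\le d$, a game $g_t$ on its groups. By Lemma 4, these games have the following meaning.

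> $(\ast)$ Consider a profile in $K^n$ where, at Stage $t$, a union of groups is at $c^t+r$ and all other agents are at $c^t-r$. The facility is then within $5\varepsilon$ of $c^t+r$ if this union wins, and within $5\varepsilon$ of $c^t-r$ if it loses.

We call that endpoint *elected*. To find settled cells, define

$$h_S^t(c)=f_S(a,b)^t,$$

where $a$ and $b$ are obtained from $c$ by replacing coordinate $t$ with $1$ and $0$, respectively. This number does not depend on $c^t$.

**Lemma 5.** *Let $K$ be a cell with centre $c$ and radius $r$. If $h_S^t(c)>c^t+2dr$, then $S$ wins Stage $t$ in $K$. If $h_S^t(c)<c^t-2dr$, then $S$ loses it.*

*Proof.* The second claim follows from the first by reflecting coordinate $t$ and complementing $S$. The first is immediate for $S=N$, and its hypothesis fails for $S=\emptyset$. So let $S$ be a nonempty proper subset that does not win. We show that $h_S^t(c)\le c^t+2dr$.

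Choose $x\in K^n$ with $f(x)^t<\min_{i\in S}x_i^t-5\varepsilon$, and let $u\in K$ be the projection from Lemma 4. Then $x_i^t>u^t+4\varepsilon$ for all $i\in S$. Put $\sigma=1-u^t$, and for $s\in[0,\sigma]$ define

$$u_s=u+se_t,\qquad F(s)=f_S(u_s,u),\qquad\phi(s)=\|F(s)-u_s\|.$$

By (2),

$$\phi(s)\le\|F(s')-u_s\|\quad\text{for all }s,s'\in[0,\sigma],\tag{3}$$

so $\phi$ is $1$-Lipschitz. By Lemma 4, $F(s)$ is within $\varepsilon$ of its projection $u_{\pi(s)}$, where $0\le\pi(s)\le s$ and $s-\pi(s)\le\phi(s)$.

*Step 1: $\phi(4\varepsilon)\ge3\varepsilon$.* Relocate the agents outside $S$ to $u$. By (2), the outcome is still within $\varepsilon$ of $u$, so each $i\in S$ has cost at least $\|x_i-u\|-\varepsilon$. If all of $S$ report $u_{4\varepsilon}$, this cost becomes at most $\|x_i-u\|-4\varepsilon+\phi(4\varepsilon)$. Some member does not gain, which proves the inequality.

*Step 2: $\pi(\sigma)<4\varepsilon$.* Suppose that $s_1=\pi(\sigma)\ge4\varepsilon$. By (3), $\phi(s_1)\le\varepsilon$. Let $s_0$ maximise $\phi$ on $[0,s_1]$, with value $E$. By Step 1, $E\ge3\varepsilon$. The Lipschitz property gives $s_1-s_0\ge E-\varepsilon\ge E/2$, so $s'=s_0+E/2$ lies in $[0,s_1]$. Then $s'-E\le\pi(s')\le s'$, that is, $|\pi(s')-s_0|\le E/2$. Now (3) yields

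$$E\le\|F(s')-u_{s_0}\|\le\varepsilon+E/2,$$

which contradicts $E\ge3\varepsilon$.

*Step 3: passing from $u$ to $c$.* Let $a,b$ be as in the definition of $h_S^t(c)$. Let $z=f_S(a,u)$, and let $\bar z$ be its projection onto the box of $a$ and $u$. Outside coordinate $t$, the point $\bar z$ lies between $c$ and $u$. These coordinates therefore contribute at most $(d-1)r$ to its distance from either $u_\sigma$ or $b$. By Step 2, (2) and Lemma 4,

$$\sigma-4\varepsilon\le\phi(\sigma)\le\|z-u_\sigma\|\le\varepsilon+(d-1)r+1-\bar z^t.$$

Thus $\bar z^t\le u^t+(d-1)r+5\varepsilon\le c^t+dr+5\varepsilon$. Applying (2) to $N\setminus S$, we conclude that

$$h_S^t(c)\le\|f_S(a,b)-b\|\le\|z-b\|\le\varepsilon+(d-1)r+\bar z^t\le c^t+2dr.\qquad∎$$

We can now state the structure theorem.

**Theorem 3.** *Let $f$ be group-strategy-proof and $\varepsilon$-unanimous on $Q$, and fix a partition of $N$ into $m$ groups.*

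1. *Divide a cell into $q^d$ equal subcells of radius at least $20\varepsilon$. The fraction of subcells in which the partition is not settled is at most $d(2d+1)2^m/q$.*
2. *In any cell where the partition is settled, at most two of the games $g_1,\dots,g_d$ have more than four relevant groups.*

*Proof.* For the first part, fix a union of groups $S$ and a Stage $t$. Consider a row of $q$ subcells in direction $t$, each of radius $r'$. Their centres are spaced $2r'$ apart and share the same value of $h_S^t$. By Lemma 5, $S$ wins or loses Stage $t$ in all but at most $2d+1$ of them. A union bound over $S$ and $t$ proves the claim.

For the second part, let the cell have centre $c$ and radius $r$. Suppose that the games of three stages $t_1,t_2,t_3$ each have at least five relevant groups. Let $I_1,I_2,I_3$ be the groups given by Lemma 3. Then $I_s$ is pivotal in $g_{t_s}$ at a union of groups $A_s$ that contains both or neither of the other two.

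We construct a profile. At Stage $t_s$, the set of agents at $c^{t_s}+r$ is $A_s$ if $A_s$ contains the other two groups, and $A_s\cup I_s$ otherwise. The remaining agents are at $c^{t_s}-r$. At all other stages, every agent agrees with $c$.

At Stage $t_s$, the group $I_s$ is now at the elected endpoint and the other two groups are at the opposite one. If $I_s$ reports the opposite endpoint, then that endpoint is elected instead.

Let each $I_s$ misreport in this way at Stage $t_s$. Both before and after the deviation, $(\ast)$ and Lemma 4 place the outcome within $16\varepsilon$ of the vector that takes the three elected endpoints and otherwise agrees with $c$. So each member of $I_1\cup I_2\cup I_3$ pays at least $4r-16\varepsilon$ before and at most $2r+16\varepsilon$ after. Since $r\ge20\varepsilon$, all of them gain, a contradiction. ∎

## 6 The Problem with Three Stages

A vote among four groups may still involve many agents. We therefore refine the partition until some stage is controlled by at most four individuals. The number of refinements needed does not depend on $n$.

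In this section $d=3$, $r_0=2^{-1093}$ and $\varepsilon=r_0/20$. We have not tried to optimise these constants.

**Lemma 6.** *Let $f$ be group-strategy-proof and $\varepsilon$-unanimous on $Q$. Then there are a set $P$ of at most two agents and points $a,b\in Q$ with $\|f_P(a,b)-b\|\ge r_0$.*

*Proof.* We maintain a cell and a partition that is settled in it, starting with $Q$ and $\{N\}$. The *score* of a Stage $t\le3$ is its number of relevant groups, with singletons counted twice. A stage is *open* if it has at most four relevant groups and at least one of them is not a singleton. Every score starts at $1$, and an open stage has score at most $7$.

Suppose that Stage $t$ is open in the current cell, which has centre $c$ and radius $r$. Let $G$ be a relevant non-singleton group, pivotal at a union of groups $A$. Let $K^-$ and $K^+$ be the subcells of radius $r/16$ centred at $c-(r/2)e_t$ and $c+(r/2)e_t$. The value of $h_S^t$ is the same at their centres as at $c$. Since $6r/16<r/2$, comparing this value with $c^t$ and applying Lemma 5 shows that

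$$\text{every }S\subseteq N\text{ wins Stage }t\text{ in }K^-\text{ or loses Stage }t\text{ in }K^+.\tag{4}$$

Add the agents of $G$ to $A$ one at a time, until the set first wins in $K^-$. Let $p$ be the last agent added, let $G'$ contain those added earlier, and let $G''$ be the rest of $G$. Then $A\cup G'\cup\{p\}$ wins in $K^-$, and by (4), $A\cup G'$ loses in $K^+$. Replace $G$ by the nonempty sets among $G'$, $\{p\}$ and $G''$.

If $A\cup G''$ wins in $K^-$, select $K^-$. Otherwise it loses in $K^+$, and we select $K^+$. Then pass to a subcell of the selected cell in which the new partition is settled. As long as there are at most $43$ groups, Theorem 3 provides one with $q=2^{48}>21\cdot2^{43}$.

We claim that the score of Stage $t$ has increased.

- If we selected $K^-$, then $A$ loses, while $A\cup G''$ and $A\cup G'\cup\{p\}$ win. So $G''$ is relevant, and so is one of $G'$ and $\{p\}$.
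- If we selected $K^+$, then $A\cup G$ wins, while $A\cup G'$ and $A\cup G''$ lose. So either $\{p\}$ is relevant, or both $G'$ and $G''$ are.

In both cases the pieces of $G$ contribute at least $2$, where $G$ contributed $1$. Moreover, at every stage, unsplit relevant groups stay relevant, and a relevant group that is split has a relevant piece. So the score of Stage $t$ increases and no score decreases.

Each stage is thus treated at most seven times, and the process stops within $21$ steps. Each step adds at most two groups and divides the radius by $2^{52}$. There are therefore never more than $43$ groups, and all radii are at least $2^{-1-52\cdot21}=r_0$, as required.

At the end no stage is open. By Theorem 3, some Stage $t$ has at most four relevant groups, and these must all be singletons. Divide these agents into sets $P_1$ and $P_2$ of size at most two. Let $c$ and $r$ describe the final cell.

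If $P_1$ wins, take $P=P_1$, $a=c+re_t$ and $b=c-re_t$. Otherwise $N\setminus P_2$ loses, since it differs from $P_1$ only in irrelevant groups. We then take $P=P_2$, $a=c-re_t$ and $b=c+re_t$. In both cases, $(\ast)$ gives $\|f_P(a,b)-b\|\ge2r-5\varepsilon\ge r_0$. ∎

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, for all $n\ge4$ and $T\ge3$, every deterministic group-strategy-proof mechanism has competitive ratio at least $\kappa n$.*

*Proof.* Let $f$ be group-strategy-proof and $\rho$-competitive. We show that $\rho\ge r_0n/80$. Suppose not. Since $\mu(b)\le4$ on $Q$, Lemma 1 shows that $f$ is $\varepsilon$-unanimous on $Q$. Lemmas 6 and 1 then give

$$\rho\ge\frac{(n-2)r_0}{2r_0+4}\ge\frac{r_0n}{10},$$

a contradiction. ∎

Together with Section 3, this shows that the optimal deterministic ratio is $1+O(1/n)$ for $T\le2$ and $\Theta(n)$ for every $T\ge3$. Without movement costs, the small constant cancels and the bound becomes exact.

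**Theorem 5.** *For facility location in Manhattan space with $n\ge4$ agents, the best approximation ratio for the total distance among deterministic group-strategy-proof mechanisms is $1$ in dimensions one and two. It is exactly $n/2-1$ in every dimension at least three.*

*Proof.* The coordinate-wise median minimises the total distance, so the first claim follows from Proposition 1. The upper bound in higher dimension is Theorem 1.

For the lower bound, Lemma 1 holds with $\mu=0$ by the same proof. A mechanism with finite ratio $\rho$ therefore has $\operatorname{err}=0$. Lemmas 6 and 1 give some $D>0$ with $(n-2)D\le2\rho D$. ∎

## 7 Randomised Mechanisms

A randomised mechanism is *universally group-strategy-proof* if it draws a deterministic group-strategy-proof mechanism independently of the reports. Such a mechanism is safe against coalitions that know the draw. Its competitive ratio compares its expected cost on a fixed instance with the optimum. Let

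$$\alpha=\max_{0\le p\le1}\bigl(1+p(3-2p)(1-2p)\bigr)=\frac{17+7\sqrt7}{27},$$

where the maximum is attained at $p=(4-\sqrt7)/6$.

**Theorem 6.** *The online mechanism that samples three agents uniformly with replacement, and follows their median in all stages, is universally group-strategy-proof and $(\alpha+\frac9{4n})$-competitive.*

*Conversely, for each fixed $T\ge3$, every universally group-strategy-proof mechanism has ratio at least $(1-2/T)\alpha-o(1)$ as $n\to\infty$. Hence, with an unrestricted number of stages, the optimal ratio tends to $\alpha$.*

*Proof.* Each sample gives either a dictatorship or the mechanism of Theorem 1 for some three agents. Both are group-strategy-proof.

Let $y$ be the output and $\tilde y$ an optimal solution. Fix a Stage $t$ and a point $\theta$ distinct from $\tilde y^t$ and the agent locations. Suppose that $\theta$ separates $pn$ agents from $\tilde y^t$. Then it separates $y^t$ from $\tilde y^t$ with probability $\lambda=3p^2-2p^3\le9p/8$. The expected number of agents that it separates from $y^t$ is $n(p+(1-2p)\lambda)\le\alpha pn$. Integrating over $\theta$ and summing over $t$ gives

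$$\mathbb E\Bigl[\sum_i\|x_i-y\|+2\|y-\tilde y\|\Bigr]\le\Bigl(\alpha+\frac9{4n}\Bigr)\sum_i\|x_i-\tilde y\|.$$

The upper bound now follows from (1).

For the lower bound, take $d=T$, $p=(4-\sqrt7)/6$ and $0<\eta<1/20$. Fix integers $m\ge5/\eta$ and $q\ge T(2T+1)2^m/\eta$, and put $r=1/(2q)$ and $\varepsilon=\eta r$. None of these depends on $n$. Consider a universally group-strategy-proof mechanism with ratio $\rho$. We may assume that $\rho\le2$. Let $f$ be the deterministic mechanism that it draws.

For $b\in Q$ we have $\mu(b)\le T$, so $\mathbb E[\operatorname{err}(b)]\le2T/n$. Apply Markov's inequality at the points of a fixed finite $\varepsilon/2$-net of $Q$, and recall that $\operatorname{err}$ is $1$-Lipschitz. For large $n$, it follows that $f$ is $\varepsilon$-unanimous on $Q$ with probability at least $1-\eta$.

Partition the agents into $m$ groups of nearly equal size. For large $n$, any four groups contain at most $\eta n$ agents. Independently of $f$, draw an instance as follows.

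1. Divide $Q$ into $q^T$ cells of radius $r$, and choose one uniformly. Let $c$ be its centre.
2. Choose a uniformly random vertex $v$ of this cell.
3. Independently for each group and each Stage $t$, place the group at $v^t$ with probability $1-p$, and at the opposite endpoint $2c^t-v^t$ otherwise.

The solution $v$ has expected cost at most $2rnpT+T$.

By Theorem 3, with probability at least $(1-\eta)^2$, the mechanism $f$ is $\varepsilon$-unanimous and the partition is settled in the chosen cell. Condition on such an $f$ and cell. At least $T-2$ stages have at most four relevant groups. Consider one of them, Stage $t$.

The elected endpoint is a function of at most four independent noisy observations of the uniformly random endpoint $v^t$. Among all functions of four such observations, the probability of differing from $v^t$ is minimised by choosing the more likely endpoint, that is, by majority vote. So the elected endpoint differs from $v^t$ with probability

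$$\lambda'\ge p^4+4p^3(1-p)+3p^2(1-p)^2=3p^2-2p^3.$$

Whether an irrelevant group is placed at $v^t$ is independent of this event. Such a group is therefore opposite the elected endpoint with probability $p+(1-2p)\lambda'\ge\alpha p$. By $(\ast)$, each of its members then pays at least $2r-5\varepsilon\ge2r(1-3\eta)$. The irrelevant groups contain at least $(1-\eta)n$ agents, so

$$\rho\ge\frac{(1-\eta)^3(1-3\eta)(T-2)\cdot2rn\alpha p}{2rnpT+T}.$$

Letting $n\to\infty$ and then $\eta\to0$ proves the bound for fixed $T$. The last claim follows because $T$ is arbitrary. ∎

## 8 Discussion

In facility reallocation, protection against individual misreports costs a factor of only $1+O(1/n)$. For deterministic mechanisms, protection against coalitions costs a factor linear in $n$ as soon as there are three stages. On long instances, the median of three fixed agents is within an additive $1$ of the best deterministic ratio. Choosing the three at random is asymptotically optimal among universally group-strategy-proof mechanisms.

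Two quantitative gaps remain in the deterministic case. We have not determined the exact ratio within $[n/2-1,n/2]$, and we expect that it is $n/2$. Also, the constant in Theorem 4 is extremely small, so that theorem settles only the order of growth for a fixed number of stages.

Our lower bounds use large coalitions, although Example 1 needs just three agents. It would be interesting to know whether resisting coalitions of size three already forces a linear ratio. Finally, Theorem 6 does not cover coalitions that commit to their reports before the random draw and compare expected costs. The optimal ratio under that notion is open.
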